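# Critical Exponents for ω-Regular Objectives on Robust MDPs with Shrinking Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust Markov decision process (RMDP), an adversarial environment picks each transition distribution from an uncertainty set. Qualitative analysis asks whether the agent can satisfy an objective with probability 1. Existing algorithms keep the uncertainty sets fixed, so a transition that is possible once remains equally possible forever. We let the radius of the sets at time $t$ be a number $r_t$ decreasing to 0, and ask how fast it must decrease.

Our contributions are threefold. First, for parity objectives and nested semialgebraic uncertainty sets, every state has a computable critical exponent $\kappa$, rational or infinite, such that the agent wins almost surely if and only if $\sum_t r_t^{\kappa}<\infty$. Second, memoryless policies suffice for priorities $\{0,1,2\}$, infinite memory can be necessary for $\{1,2,3\}$, and almost-sure and limit-sure winning differ. Third, for $L_p$ balls the finite exponents are integers below the number of states. Computing them reduces to parity games, and is as hard as parity games already for co-Büchi objectives.

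## 1 Introduction

**Robust Markov Decision Processes.** RMDPs model decision making when transition probabilities are known only approximately (Iyengar, 2005; Nilim & El Ghaoui, 2005). Asadi et al. (2025) study their qualitative analysis for parity objectives, which can express every ω-regular specification. Their main examples of uncertainty sets are $L_p$ balls around nominal distributions.

**Fixed vs Shrinking Uncertainty.** Qualitative analysis cannot tell one small radius from another. If a ball permits a transition of nominal probability zero, which we call a *fault*, then any positive radius lets the environment cause it again and again. Asadi et al. (2025, Appendix A) note that unrestricted balls make their oracle for the environment trivially true, and they also consider balls that forbid faults.

Many systems lie between these cases, because their faults never become impossible but do become rarer. Examples are a controller with decaying exploration noise and an actuator that is continually recalibrated. We model them by a radius $r_t\downarrow0$ and ask:

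> *For which sequences $(r_t)$ can the agent satisfy a parity objective with probability 1?*

If $\sum_t r_t<\infty$, only finitely many faults occur. At slower rates infinitely many can occur, and the answer depends on how the environment can combine them and how the agent can time her actions.

**Contributions.**

1. *A series test* (Theorem 3.4). Each state has an exponent $\kappa$ such that, for every nonincreasing $r_t\to0$, the state is almost-sure winning exactly when $\sum_t r_t^\kappa<\infty$. For instance, the rate $\sqrt{\log t/t}$ is tolerated exactly when $\kappa>2$. Limit-sure winning has its own exponent.
2. *Policy complexity* (Theorem 3.6). For priorities $\{0,1,2\}$, one memoryless policy works for all tolerable rates. For $\{1,2,3\}$, infinite memory can be necessary. Value 1 does not imply almost-sure winning, even for reachability.
3. *An algorithm* (Theorem 4.3). For $L_p$ balls on $n$ states, the exponents lie in $\{0,\dots,n-1,\infty\}$ and are obtained by solving $O(n^2)$ parity games. We also give a converse reduction.

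**Technical Novelty.**

1. Adding time to the state gives an infinite game. We show that the sequence $(r_t)$ affects this game only through one property of vectors in $\mathbb R^{S}$, called *sustainability*. A telescoping argument proves its necessity, so no regularity of $(r_t)$ beyond monotonicity is needed.
2. For balls, we express the comparison between waiting times and risks, both powers of $r$, by priorities of a finite game.

**Related Works on Robust MDPs.** For fixed sets, Asadi et al. (2025) find that memoryless policies suffice and that almost-sure and limit-sure winning coincide. Both properties fail here. Asadi et al. (2026) compute parity values for fixed linearly defined sets. Work on resilience measures the number or frequency of disturbances that a controller tolerates (Neider et al., 2020; Grover et al., 2026). To our knowledge, no convergence criterion for shrinking sets was known.

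**Related Works on Vanishing Noise and ω-regular Games.** The model for our series test is Hajek's (1988) cooling criterion for simulated annealing. Tsitsiklis (1989) and Connors & Kumar (1989) treat more general chains with rare transitions. Those chains have no players. Their rare transitions are compulsory, whereas our environment may decline them, so neither setting contains the other.

We use several known ideas:

- algebraic asymptotics and bounded variation (Bewley & Kohlberg, 1976; Mertens & Neyman, 1981);
- recursion on the top priority (Zielonka, 1998; de Alfaro & Majumdar, 2004);
- policies that take summable risks (de Alfaro & Henzinger, 2000) or restart (Gimbert & Horn, 2010);
- progress measures (Jurdziński, 2000).

The game in Section 4.1 extends the gadget of Chatterjee et al. (2003) by a move for faults.

## 2 Model Definition and Preliminaries

We write $\Delta(S)$ for the distributions on $S$, $\mathbf 1_B$ for the indicator vector of $B$, and $\|\cdot\|$ for the maximum norm. Vectors are compared coordinatewise. By convention $r^\infty=0$.

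**Shrinking RMDPs.** A shrinking RMDP $\mathcal M$ has a set $S$ of $n$ states, finite nonempty action sets $A(s)$, and nonempty compact sets $\mathcal P_r(s,a)\subseteq\Delta(S)$ for $0<r\le1$. We require that:

1. $\mathcal P_{r'}(s,a)\subseteq\mathcal P_r(s,a)$ for $r'\le r$;
2. $\{(r,\delta):\delta\in\mathcal P_r(s,a)\}$ is semialgebraic, that is, defined by a Boolean combination of polynomial inequalities;
3. the set of possible successors $E(s,a)=\bigcup_{\delta\in\mathcal P_r(s,a)}\operatorname{supp}\delta$ does not depend on $r$.

The first condition implies the third for small $r$, so the third is only a normalization. Statements about computation assume rational coefficients.

**Ball RMDPs.** A ball RMDP is given by $p\in\{1,2,\dots,\infty\}$, sets $E(s,a)$, and nominal distributions $\bar\delta_{s,a}$ with supports $N(s,a)\subseteq E(s,a)$. Its uncertainty sets are
$$\mathcal P_r(s,a)=\{\delta\in\Delta(S):\operatorname{supp}\delta\subseteq E(s,a),\ \|\delta-\bar\delta_{s,a}\|_p\le r\}.$$
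A fault is a transition to $E(s,a)\setminus N(s,a)$.

**Schedules and Policies.** A *schedule* is a nonincreasing sequence $(r_t)_{t\ge0}$ in $(0,1]$ with limit 0. It is known to both players. In a run $\pi_0\pi_1\dots$ started at time $t$, the agent picks an action $a$ at $\pi_i$. The environment then picks the distribution of $\pi_{i+1}$ from $\mathcal P_{r_{t+i}}(\pi_i,a)$. The agent's policy $\sigma$ and the environment's policy $\rho$ may depend on the history of states and actions, and $\sigma$ may randomize.

**Operations over RMDPs.** A set $W\subseteq S$ is *closed* if every $s\in W$ has an action with $E(s,a)\subseteq W$. Keeping only these states and actions gives the shrinking RMDP $\mathcal M[W]$.

**Objectives and Values.** Fix priorities $c:S\to\{0,\dots,d\}$. A run satisfies *parity* if the largest priority it sees infinitely often is even. For a measurable payoff $f:S^\omega\to[0,1]$, let
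$$\mathrm{Val}_t(f)(s)=\sup_\sigma\inf_\rho\mathbb E^{\sigma,\rho}_{s,t}[f].$$
Objectives are identified with their indicator functions. A later start only restricts the environment, so **$\mathrm{Val}_t(f)$ is nondecreasing in $t$**. Its limit is the *limit value* of $f$.

After any history, the agent can switch to a nearly optimal policy, and the environment can switch to a nearly best reply to the remainder of $\sigma$. We call this *splicing*. It gives the usual Bellman equations, also at stopping times. Histories are countable, so splicing raises no measurability issue.

**Standard Tools.** We use Lévy's zero-one law and the conditional Borel–Cantelli lemma (Durrett, 2019). The latter says that, almost surely, infinitely many of a sequence of adapted events occur if and only if their conditional probabilities have infinite sum.

We also use three semialgebraic facts (Bochnak et al., 1998; van den Dries, 1998):

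- Quantifiers over the reals can be eliminated effectively.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function on $(0,1]$ is monotone near 0. It either vanishes near 0 or is asymptotic to $Cr^q$ with $C\ne0$ and $q$ rational.

**Problem Statement.** A state $s$ is *limit-sure winning* if $\mathrm{Val}_0(\text{parity})(s)=1$. It is *almost-sure winning* if a single policy attains this value 1. For each notion, we determine the schedules under which $s$ is winning.

## 3 Critical Exponents

For $U\subseteq S$ and $x\in[0,1]^S$, let $f_{U,x}$ be the following payoff. A run that visits $S\setminus U$ receives $x(s')$, where $s'$ is its first state outside $U$. Any other run receives 1 if it satisfies parity and 0 otherwise.

Let $L_U(x)$ be the limit value of $f_{U,x}$. The map $L_U$ is monotone and nonexpansive, and $L_\varnothing(x)=x$. The vector $L_S(x)$ does not depend on $x$ and is called the limit value of $\mathcal M$.

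### 3.1 Sustainable Vectors

Define the monotone, nonexpansive operators
$$\Phi_r(u)(s)=\max_{a\in A(s)}\ \min_{\delta\in\mathcal P_r(s,a)}\delta\cdot u,\qquad \Phi_0(u)=\lim_{r\downarrow0}\Phi_r(u).$$
For $z\in[0,1]^S$ and $\eta>0$, the *leak* of $z$ is
$$g_U(z,\eta,r)=\min\{\gamma\ge0:\ \exists u\in\mathbb R^S,\ \|u-z\|\le\eta\ \text{ and }\ \Phi_r(u)\ge u-\gamma\text{ on }U\}.$$
This is the smallest loss per step that the agent can guarantee after slightly adjusting $z$. It is semialgebraic and at most 1. We call $z$ *$U$-sustainable* if $\sum_t g_U(z,\eta,r_t)<\infty$ for every $\eta>0$. The next lemma is proved in Appendix A.

**Lemma 3.1.** *For every shrinking RMDP:*

1. *(Necessity) Every vector $L_U(x)$ is $U$-sustainable.*
2. *(Waiting) Let $z$ be $U$-sustainable, let $\varepsilon>0$, and let $\tau$ be the first index with $\pi_\tau\notin U$. For every sufficiently late starting time, some agent policy guarantees $\mathbb E[z(\pi_{\min(m,\tau)})]\ge z(\pi_0)-\varepsilon$ for all $m$.*
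3. *(Finitely Many Exponents) There is a computable finite set $Q$ of positive rationals, independent of the schedule, with the following property. Put*
$$K=\min\Big\{q\in Q\cup\{\infty\}:\sum_t r_t^q<\infty\Big\}.$$
*Then $z$ is $U$-sustainable if and only if, for every $\eta>0$, we have $g_U(z,\eta,r)=O(r^K)$ as $r\to0$.*

We choose $Q$ large enough to serve all sub-RMDPs $\mathcal M[W]$, and call $K$ the *order* of the schedule.

### 3.2 Parity

Let $U\neq\varnothing$, and let $D$ consist of the states of $U$ with the largest priority. Define
$$H(z)=\Phi_0\big(L_{U\setminus D}(z)\big)\ \text{ on }U,\qquad H(z)=z\ \text{ outside }U.$$
Thus $H(z)$ is the limit value of playing until the next visit to $D$ or exit from $U$, and then collecting $z$.

When $D$ has even priority, the agent would like to do this infinitely often. Each repetition has a vanishing error, but the errors need not be summable. Sustainability lets her wait between repetitions until they are. The proofs for this subsection are in Appendix B.

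**Lemma 3.2.** *Consider the vectors $z\in[0,1]^S$ that agree with $x$ outside $U$.*

1. *(Odd) If $D$ has odd priority, $L_U(x)$ is the least such vector with $H(z)\le z$.*
2. *(Even) If $D$ has even priority, $L_U(x)$ is the greatest such vector that is $U$-sustainable and satisfies $z\le H(z)$.*

Limit values concern late starting times. The next lemma relates them to winning from time 0.

**Lemma 3.3.** *For every schedule and state $s$:*

1. *(Limit-Sure) $s$ is limit-sure winning if and only if it lies in a closed set on which the limit value of $\mathcal M$ is 1.*
2. *(Almost-Sure) $s$ is almost-sure winning if and only if it lies in a closed set $W$ such that $\mathcal M[W]$ has limit value 1 at every state.*

**Theorem 3.4.** *For every shrinking RMDP with a parity objective, each state $s$ has exponents $\kappa_{\rm as}(s)\le\kappa_{\rm ls}(s)$ in $Q\cup\{0,\infty\}$ with the following properties.*

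1. *(Series Test) For every schedule,*
$$s\text{ is almost-sure winning}\iff\sum_t r_t^{\kappa_{\rm as}(s)}<\infty,$$
$$s\text{ is limit-sure winning}\iff\sum_t r_t^{\kappa_{\rm ls}(s)}<\infty.$$
2. *(Limit Values) The limit value depends on the schedule only through its order.*
3. *(Computability) The exponents are computable. For each order, the limit value is a computable vector of algebraic numbers.*

Exponent 0 means that no schedule is tolerated, and exponent $\infty$ means that every schedule is.

**Example.** Take a ball RMDP with states $1,\dots,n$, where $n\geq2$, and one action. Every state has nominal successor 1, and each $i<n$ has a fault to $i+1$. State $n$ has priority 1 and the others have priority 0. A return to $n$ takes $n-1$ consecutive faults, so both exponents are $n-1$ by Borel–Cantelli. Replacing the radius $r$ by a rational power of $r$ shows that every positive rational is the exponent of some shrinking RMDP.

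### 3.3 Policies

With priorities $\{0,1,2\}$, which cover Büchi and co-Büchi objectives, winning is certified by one drift inequality. The proofs are in Appendix C.

**Lemma 3.5.** *Suppose that the priorities lie in $\{0,1,2\}$ and that the limit value is 1 everywhere under a schedule of order $K$. Then there are a pure memoryless policy $\sigma$, constants $\varepsilon,C>0$, and a bounded semialgebraic map $r\mapsto u_r\in\mathbb R^S$ such that*
$$\delta\cdot u_r\ \ge\ u_r(s)+\varepsilon\,c(s)-Cr^K \tag{1}$$
*for all small $r$, all $s$ with $c(s)\le1$, and all $\delta\in\mathcal P_r(s,\sigma(s))$.*

**Theorem 3.6.**

1. *(Memoryless Policies) If the priorities lie in $\{0,1,2\}$, one pure memoryless policy wins almost surely from every state $s$ under every schedule with $\sum_t r_t^{\kappa_{\rm as}(s)}<\infty$.*
2. *(Infinite Memory) Some ball RMDP with priorities $\{1,2,3\}$ has $\kappa_{\rm as}=\infty$ everywhere, but has no almost-sure winning finite-memory policy when $\sum_t r_t=\infty$.*
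3. *(Almost-Sure vs Limit-Sure) Some ball RMDP with a reachability objective has a state with $\kappa_{\rm as}=0$ and $\kappa_{\rm ls}=\infty$.*

## 4 Algorithm

This section concerns ball RMDPs. The *index* $k$ of a schedule is the least integer in $\{1,\dots,n-1\}$ with $\sum_t r_t^k<\infty$, or $n$ if there is none. In either case $\sum_t r_t^{k-1}=\infty$.

### 4.1 Safety

For $G,Y\subseteq S$, let $\mathrm{Safe}(G,Y)$ be the set of states with limit value 1 for the objective "remain in $Y$ until $G$ is reached, or forever".

We compute it with a finite deterministic game $\Gamma_k(G,Y)$. The agent wins on reaching $G$ and loses on leaving $G\cup Y$. At any other state $s$, she announces an action $a$ and a *level* $m\in\{0,\dots,k-1\}$. The environment then selects one of three moves.

| Move | Available if | Priority |
|---|---|---|
| The agent picks a state in $N(s,a)$ | $m\ge1$ | $2m+1$ |
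| The environment picks a state in $N(s,a)$ | always | $2m+2$ |
| The environment picks a state in $E(s,a)$ | $m\le k-2$ | $2m+4$ |

The agent wins an infinite play if the largest priority occurring infinitely often is even.

Intuitively, level $m$ claims that the state is occupied at most an $O(r^m)$ fraction of the time. The first move challenges the claim. At level $k-1$ one more fault is rare enough to ignore. Appendix D proves the following lemma.

**Lemma 4.1.** *Under a schedule of index $k$, the set $\mathrm{Safe}(G,Y)$ is the agent's winning region in $\Gamma_k(G,Y)$.*

### 4.2 Parity

For even $j\ge-2$, let $O_j(G)$ be the objective $f_{U,\mathbf 1_G}$ with $U=\{s:c(s)\le j\}\setminus G$. It asks the agent to see only priorities at most $j$ until she reaches $G$, and to satisfy parity if she never does.

Let $\mathrm{Win}_j(G)$ be the set of states where $O_j(G)$ has limit value 1. Then $\mathrm{Win}_{-2}(G)=G$. Taking $d$ even, $\mathrm{Win}_d(\varnothing)$ is the set where $\mathcal M$ has limit value 1. Define
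$$\mathrm{Step}_j(X,Y)=\big\{s:\ c(s)\le j\text{ and }\exists a\ \big[N(s,a)\subseteq Y\text{ and }(c(s)=j\text{ or }N(s,a)\cap X\ne\varnothing)\big]\big\}.$$
We write $\mu$ and $\nu$ for least and greatest fixed points. The proofs for this subsection are in Appendix E.

**Lemma 4.2.** *For even $j\ge0$,*
$$\mathrm{Win}_j(G)=\nu Y.\Big(\mathrm{Safe}(G,Y)\cap\mu X.\,\mathrm{Win}_{j-2}\big(G\cup\mathrm{Step}_j(X,Y)\big)\Big).$$

The two lemmas express $\mathrm{Win}_d(\varnothing)$ as one parity game of polynomial size.

**Algorithm 1** (winning sets for index $k$).

1. Set $W=S$.
2. Compute $V=\mathrm{Win}_d(\varnothing)$ in $\mathcal M[W]$, using Lemmas 4.1 and 4.2.
3. Replace $W$ by the largest closed subset of $V$. If $W$ changed, go to line 2.
4. Return the set $W$ obtained in the first pass as the limit-sure set, and the final $W$ as the almost-sure set.

**Theorem 4.3.** *For ball RMDPs with $n$ states:*

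1. *(Correctness) Algorithm 1 returns the winning sets for every schedule of index $k$.*
2. *(Integrality) Both exponents lie in $\{0,1,\dots,n-1,\infty\}$. They depend only on $N$, $E$ and $c$.*
3. *(Complexity) All exponents are computable in polynomial time with $O(n^2)$ calls to a parity game solver.*
4. *(Hardness) Solving parity games reduces in polynomial time to deciding whether $\kappa_{\rm as}(s)$ is at least a given integer. This holds even for priorities $\{0,1\}$ and deterministic nominal transitions.*

**Remark 4.4.** The algorithm of Calude et al. (2017) therefore computes the exponents in quasi-polynomial time. The parity game algorithm announced by OpenAI in 2026 (see Fearnley, 2026, and Comin, 2026, Theorem 1) makes this polynomial time. None of our proofs depends on either algorithm.

## 5 Conclusion and Future Work

For each state of a shrinking RMDP, one series decides whether an almost-sure parity guarantee holds. For balls, its exponent is determined by the transition graph and the priorities. For general semialgebraic families we prove only computability, and an efficient algorithm for linearly defined families remains open. Our model also uses one schedule for all transitions. It would be interesting to find the criterion for several unrelated schedules.

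## A Proof of Lemma 3.1

**(Necessity)** Let $v_t=\mathrm{Val}_t(f_{U,x})$ and $z=L_U(x)$. On $U$, the Bellman equation gives
$$v_t=\Phi_{r_t}(v_{t+1})\le\Phi_{r_t}(v_t)+\|v_{t+1}-v_t\|.$$
For large $t$ we have $\|v_t-z\|\le\eta$, and hence $g_U(z,\eta,r_t)\le\|v_{t+1}-v_t\|$. Since $v_t$ is nondecreasing,
$$\sum_t\|v_{t+1}-v_t\|\le\sum_{s}\sum_t\big(v_{t+1}(s)-v_t(s)\big)\le n.$$

**(Waiting)** Put $\eta=\varepsilon/3$, and choose a semialgebraic map $r\mapsto u_r$ attaining $g_U(z,\eta,r)$. Its coordinates are bounded and monotone near 0. As the schedule is monotone, the numbers
$$e_t=g_U(z,\eta,r_t)+\|u_{r_{t+1}}-u_{r_t}\|$$
are summable.

At each time $t'$, the agent plays an action attaining $\Phi_{r_{t'}}(u_{r_{t'}})$. For a run started at time $t$, the process $M_i=u_{r_{t+i}}(\pi_i)$ has conditional expected increment at least $-e_{t+i}$ while $i<\tau$. Thus
$$\mathbb E[M_{\min(m,\tau)}]\ge M_0-\sum_{t'\ge t}e_{t'}.$$
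Since $|M_i-z(\pi_i)|\le\eta$, the claim holds once the last sum is at most $\eta$.

**(Finitely Many Exponents)** For each $U$, eliminate quantifiers to describe the graph of $g_U$ by polynomials in $(z,\eta,r,\gamma)$. Let $d_0$ bound all their degrees, and put $Q=\{i/j:1\le i,j\le d_0\}$.

Fix $U,z,\eta$, and discard the polynomials that become identically zero. At each point of the graph of $r\mapsto g_U(z,\eta,r)$, some remaining polynomial vanishes. Otherwise all signs would be locally constant, and the graph would contain an open subset of the plane. By semialgebraicity, one nonzero polynomial $\sum_j a_j(r)\gamma^j$ vanishes on the graph for all small $r$.

If the leak vanishes near 0, both conditions in the statement hold. Otherwise it is $\Theta(r^q)$, and $q\ge0$ because the leak is bounded. Two terms of the polynomial must then have the same order in $r$, so
$$\operatorname{ord}a_j+jq=\operatorname{ord}a_{j'}+j'q\qquad\text{for some }j\ne j'.$$
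Hence $q\in Q\cup\{0\}$. The leak is summable along the schedule exactly when $\sum_t r_t^q<\infty$, which means $q\ge K$. ∎

## B Proofs of Lemmas 3.2 and 3.3 and Theorem 3.4

**Proof of Lemma 3.2.** A *round* starts in $U$ and ends at the first later state outside $U\setminus D$. Give it payoff $z$ at that state, or the parity payoff if it never ends. Its value from time $t$ is
$$H_t(z)=\Phi_{r_t}\big(\mathrm{Val}_{t+1}(f_{U\setminus D,z})\big),$$
which increases to $H(z)$ on $U$.

Let $f=f_{U,x}$, $v_t=\mathrm{Val}_t(f)$ and $\ell=L_U(x)$. Splicing at the end of the first round gives $|v_t-H_t(\ell)|\le\|\ell-v_t\|$ on $U$. Hence $H(\ell)=\ell$. By Lemma 3.1, $\ell$ is $U$-sustainable. It remains to prove extremality.

**(Odd)** Suppose that $H(z)\le z$. Then $H_t(z)\le z$ on $U$ for every $t$. Fix an agent policy, a starting time and $\varepsilon>0$. In round $i$, the environment plays an $\varepsilon2^{-i}$-best reply for the round payoff.

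Let $Z_i$ be the value of $z$ at the end of round $i$. If the run has left $U$ earlier, or one of the first $i$ rounds never ends, let $Z_i=f$ instead. Induction gives $\mathbb E[Z_i]\le z(\pi_0)+\varepsilon$.

A run with finitely many rounds has $Z_i=f$ for large $i$. A run with infinitely many rounds stays in $U$ and visits $D$ infinitely often, so $f=0$. Thus $f\le\liminf_i Z_i$, and Fatou's lemma gives $\mathbb E[f]\le z(\pi_0)+\varepsilon$. Therefore $\ell\le z$.

**(Even)** Suppose that $z$ is $U$-sustainable and $z\le H(z)$. Choose times $T_1<T_2<\cdots$ such that for all $t\ge T_i$:

- $H_t(z)\ge z-\varepsilon2^{-i}$ on $U$;
- waiting from time $t$, as in Lemma 3.1, loses at most $\varepsilon2^{-i}$.

Start at time $T_1$. In phase $i$, the agent plays one round $\varepsilon2^{-i}$-optimally and then waits until the time is at least $T_{i+1}$. Define $Z_i$ as above, with phases in place of rounds. Then $\mathbb E[Z_i]\ge z(\pi_0)-3\varepsilon$.

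A run with infinitely many phases stays in $U$ and visits $D$ infinitely often, so $f=1$. Thus $f\ge\limsup_iZ_i$. Since the $Z_i$ are bounded, $\mathbb E[f]\ge z(\pi_0)-3\varepsilon$. Therefore $\ell\ge z$. ∎

**Proof of Lemma 3.3.**

**(Limit-Sure)** In a closed set with limit value 1, the agent can stay for as long as she likes and then play nearly optimally. This gives value 1 at time 0.

Conversely, let $W$ contain the states that have value 1 at some starting time. Their limit value is 1. For $s\in W$, the Bellman equation provides an action all of whose possible successors have value 1 one step later. Hence $W$ is closed.

**(Almost-Sure, ⇒)** Let $W$ contain the states that have an almost-sure winning policy at some starting time, and let $\sigma$ be such a policy. Call a history *possible* if it has positive probability under $\sigma$ and some environment policy.

After a possible history, the remainder of $\sigma$ must still win almost surely, so the history ends in $W$. If $\sigma$ then plays $a$ at $s$ with positive probability, every extension by a state of $E(s,a)$ is possible. Hence $E(s,a)\subseteq W$. So $W$ is closed and $\sigma$ wins almost surely in $\mathcal M[W]$.

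**(Almost-Sure, ⇐)** Work in $\mathcal M[W]$. The agent waits until, from every state and every later time, some policy guarantees $3/4$. She then starts such a policy $\sigma$. If the remainder of $\sigma$ ever guarantees less than $1/2$, she restarts with a fresh policy guaranteeing $3/4$, and continues in the same way.

Suppose that the environment causes $\sigma$ to be abandoned with probability $q$. Splicing gives $3/4\le1-q/2$, so $q\le1/2$. Hence there are almost surely finitely many restarts.

Under $\sigma$ and any environment policy, consider the runs on which $\sigma$ would never be abandoned. Along them, the conditional probability of parity is always at least $1/2$. By Lévy's law, almost all of them satisfy parity. The restarting policy therefore wins almost surely. ∎

**Proof of Theorem 3.4.**

**(Limit Values)** Consider schedules of orders $K\le K'$, and mark the objects of the second with primes. We show $L'_U\le L_U$ by induction on $|U|$. The case $U=\varnothing$ is trivial.

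The induction hypothesis gives $H'\le H$. Put $\ell=L_U(x)$ and $\ell'=L'_U(x)$. In the odd case, $H'(\ell)\le H(\ell)=\ell$, so $\ell'\le\ell$ by Lemma 3.2. In the even case, $\ell'=H'(\ell')\le H(\ell')$. By Lemma 3.1, $\ell'$ is also sustainable under the first schedule. So again $\ell'\le\ell$. Taking $K=K'$ proves the assertion.

**(Series Test)** Apply the comparison to every $\mathcal M[W]$. By Lemma 3.3, a state that is winning under a schedule of order $K'$ is winning under every schedule of order at most $K'$. This holds for both notions of winning.

Let $\kappa(s)$ be the largest order of a schedule under which $s$ is winning, or 0 if there is none. Then $s$ is winning exactly when $K\le\kappa(s)$, which is equivalent to $\sum_t r_t^{\kappa(s)}<\infty$. Almost-sure winning implies limit-sure winning, so $\kappa_{\rm as}\le\kappa_{\rm ls}$.

**(Computability)** Every $K\in Q$ is the order of $(t+1)^{-\alpha}$ for $\alpha$ slightly above $1/K$. The schedule $1/\ln(t+3)$ has order $\infty$.

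For a fixed order, Lemma 3.1 makes sustainability a first-order condition over the reals. By induction, Lemma 3.2 then gives a first-order formula with rational coefficients for the graph of each $L_U$. Quantifier elimination computes the limit values as algebraic numbers. Doing this for every order and every closed set determines the exponents through Lemma 3.3. ∎

## C Proofs of Lemma 3.5 and Theorem 3.6

**Proof of Lemma 3.5.** If no state has priority 1, take $u_r=0$. Otherwise let $U=\{s:c(s)\le1\}$ and $D=\{s:c(s)=1\}$. The hypothesis implies $L_U(\mathbf 1_S)=\mathbf 1_S$.

Put $z_0=\mathbf 1_{S\setminus U}$ and $z_{i+1}=H(z_i)$. This sequence increases to a fixed point of the continuous map $H$. By Lemma 3.2 that fixed point is $\mathbf 1_S$. Choose $m\ge1$ with $z_m\ge1/2$, and set $\varepsilon=1/(8m)$ and $\eta=\varepsilon/3$.

The vectors $w_i=L_{U\setminus D}(z_i)$ are $(U\setminus D)$-sustainable. On $D$ we have $w_i=z_i$ and $\Phi_0(w_{i-1})=w_i$. Choose semialgebraic vectors $u^i_r$ within $\eta$ of $w_i$ that attain its leak, and define
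$$u_r=\max_{0\le i\le m}\,(u_r^i-2i\varepsilon).$$

On $U\setminus D$, monotonicity of $\Phi_r$ and Lemma 3.1 give $\Phi_r(u_r)\ge u_r-O(r^K)$.

At $s\in D$, the term $i=0$ is at most $\eta$, while the term $i=m$ is at least $1/4-\eta>\eta$. So the maximum is attained at some $i\ge1$. For small $r$,
$$\Phi_r(u_r)(s)\ \ge\ \Phi_r(u_r^{i-1})(s)-2(i-1)\varepsilon\ \ge\ w_i(s)-2\eta-2(i-1)\varepsilon\ \ge\ u_r(s)+\varepsilon.$$
By semialgebraicity, one action $\sigma(s)$ attains $\Phi_r(u_r)(s)$ for all small $r$. This proves (1). ∎

**Proof of Theorem 3.6.**

**(Memoryless Policies)** We first show that a policy satisfying (1) wins almost surely under every schedule with $\sum_t r_t^K<\infty$.

Fix a large time $T$, and stop at the first visit to priority 2 from time $T$ on. Until then, the bounded process $u_{r_t}(\pi_t)$ has drift at least
$$\varepsilon\,c(\pi_t)-Cr_t^K-\|u_{r_{t+1}}-u_{r_t}\|.$$
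The subtracted terms are summable. So the expected number of visits to priority 1 before stopping is finite. A losing run would have infinitely many such visits for all large $T$. Hence losing runs have probability 0.

For each positive value $K$ of $\kappa_{\rm as}$, let $W_K=\{s:\kappa_{\rm as}(s)\ge K\}$. By Lemma 3.3, this set is closed and $\mathcal M[W_K]$ has limit value 1 at order $K$. Let $\sigma_K$ be the policy that Lemma 3.5 gives for $\mathcal M[W_K]$.

At each state $s$ with $\kappa_{\rm as}(s)>0$, play $\sigma_{\kappa_{\rm as}(s)}(s)$. The exponent never decreases along a run, so it is eventually a constant $K\ge\kappa_{\rm as}(\pi_0)$. From then on the run follows $\sigma_K$, and $\sum_t r_t^K<\infty$. Thus it wins almost surely.

**(Infinite Memory)** Take states $s_1,s_2,s_3$ with $c(s_i)=i$. At $s_1$, the action *wait* surely stays at $s_1$. The action *go* has nominal successor $s_2$ and a fault to $s_3$. Both $s_2$ and $s_3$ surely return to $s_1$.

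Given a schedule, the agent plays *go* at times $t_1,t_2,\dots$ with $t_{i+1}\ge t_i+2$ and $r_{t_i}\le2^{-i}$. Almost surely finitely many faults occur, and she wins.

Suppose that a finite-memory policy, possibly randomized, wins almost surely. From every reachable pair of state and memory, it must eventually play *go* with positive probability. By finiteness, it does so within $m$ steps with probability at least $\theta$, for fixed $m$ and $\theta>0$.

Let the environment give the fault probability $r_t/2$ at time $t$. The $i$-th block of $m$ steps then contains a fault with conditional probability at least $\theta r_{im}/2$. If $\sum_t r_t=\infty$, these bounds have infinite sum by monotonicity. So priority 3 almost surely occurs infinitely often, a contradiction.

**(Almost-Sure vs Limit-Sure)** Make $s_2$ and $s_3$ absorbing, so that the objective is to reach $s_2$. Playing *go* at time $t$ guarantees $1-r_t$, so the value at $s_1$ is 1. A policy that plays *go* with positive probability risks a fault, and any other policy loses. ∎

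## D Proof of Lemma 4.1

Let $b$ be half the smallest positive nominal probability. For $r\le b$, every $\delta\in\mathcal P_r(s,a)$ satisfies
$$\delta(s')\ge b\ \text{ for all }s'\in N(s,a),\qquad \delta\big(S\setminus N(s,a)\big)\le nr. \tag{2}$$

We use the following observation here and in Appendix E.

**Observation.** Let $U\cap G=\varnothing$, and let $C$ be the set where $f_{U,\mathbf 1_G}$ has limit value 1. Then $C\subseteq\mathrm{Safe}(G,C)$.

Indeed, by monotonicity in time there is $\theta>0$ such that all values outside $C$ are at most $1-\theta$ at all times. By splicing, a policy that guarantees $1-\varepsilon$ leaves $C$ before reaching $G$ with probability at most $\varepsilon/\theta$.

**Certificates.** Let $G\subseteq C\subseteq G\cup Y$. A *certificate* for $C$ consists of functions $\varphi_1,\dots,\varphi_k:S\to\{0,\dots,n\}$ with $\varphi_k=\mathbf 1_{S\setminus C}$. It also assigns to each $s\in C\setminus G$ an action $a$ and a level $m\in\{0,\dots,k-1\}$ such that:

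- **(a)** if $m\ge1$, some $s'\in N(s,a)$ has $\varphi_m(s')<\varphi_m(s)$;
- **(b)** $\varphi_i(s')\le\varphi_i(s)$ for all $s'\in N(s,a)$ and $m+1\le i\le k$;
- **(c)** $\varphi_i(s')\le\varphi_i(s)$ for all $s'\in E(s,a)$ and $m+2\le i\le k$.

The next three claims show that both sets in the lemma equal the largest set with a certificate.

**Claim 1.** *The winning region of $\Gamma_k(G,Y)$ is the largest set with a certificate.*

Given a certificate, the agent announces its actions and levels, and answers the first kind of move using (a). By (b) and (c) for $i=k$, the play stays in $C$. No move of priority at most $2i+1$ increases $\varphi_i$, and every move of priority $2i+1$ decreases it. So $2i+1$ cannot be the largest priority occurring infinitely often, and she wins.

Conversely, fix a positional winning strategy on the winning region $C$ (Emerson & Jutla, 1991). It supplies actions and levels. The moves consistent with it stay in $C$ and form no cycle whose top priority is odd.

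For $i<k$ and $s\in C$, consider the consistent paths from $s$ with all priorities at most $2i+1$. Let $\varphi_i(s)$ be the largest number of moves of priority $2i+1$ on such a path. This is at most $n$, since two such moves from the same state would give an odd cycle. Put $\varphi_i=0$ outside $C$. The three kinds of move give (a), (b) and (c).

**Claim 2.** *If $C$ has a certificate, then $C\subseteq\mathrm{Safe}(G,Y)$.*

By the Waiting part of Lemma 3.1, it suffices to show that $\mathbf 1_C$ is $(C\setminus G)$-sustainable. Put $\chi_i=(b/2)^{\varphi_i}$ for $i<k$, and $\chi_k=\mathbf 1_C$. Let
$$b_0=(b/2)^n,\qquad \lambda=2nr/b_0,\qquad u_r=\sum_{i=1}^k\lambda^{k-i}\chi_i.$$
Then $u_r\to\mathbf 1_C$ as $r\to0$.

Take $s\in C\setminus G$ with action $a$ and level $m$, and any $\delta\in\mathcal P_r(s,a)$. By (2) and the certificate,
$$\delta\cdot\chi_i-\chi_i(s)\ \ge\ \begin{cases}0&i\ge m+2,\\-nr&i=m+1,\\ b_0&i=m,\\-1&i<m.\end{cases}$$
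For $i=m$, this holds because the successor in (a) alone contributes at least $2\chi_m(s)$.

If $m\ge1$, then for small $r$,
$$\delta\cdot u_r-u_r(s)\ \ge\ \lambda^{k-m}\Big(\frac{b_0}{2}-\frac{\lambda}{1-\lambda}\Big)\ \ge\ 0.$$
If $m=0$, the difference is at least $-nr\lambda^{k-1}$. The leak is therefore $O(r^k)$, which is summable along the schedule when $k<n$.

Now let $k=n$. The case $C=S$ is trivial. Otherwise $|C\setminus G|<n$, so some level $i_0\in\{0,\dots,n-1\}$ is unused. Delete from $u_r$ the terms with $i\le i_0$. For $m>i_0$, the displayed nonnegative bound still holds. For $m<i_0$, every remaining term has $i\ge m+2$. So the leak is zero for small $r$.

**Claim 3.** *The set $C=\mathrm{Safe}(G,Y)$ has a certificate.*

Set all priorities to 0, so that the safety objective is $f_{Y\setminus G,\mathbf 1_G}$. The Observation gives $L_{C\setminus G}(\mathbf 1_G)=\mathbf 1_C$. By Lemma 3.1, $\mathbf 1_C$ is $(C\setminus G)$-sustainable.

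Since $\sum_t r_t^{k-1}=\infty$, for each $\eta>0$ there are arbitrarily small $r$ with $g_{C\setminus G}(\mathbf 1_C,\eta,r)\le\eta r^{k-1}$. We thus obtain a sequence of pairs $(r,u)$ with
$$r\to0,\qquad u\to\mathbf 1_C,\qquad \Phi_r(u)\ge u-o(r^{k-1})\ \text{ on }C\setminus G. \tag{3}$$
Pass to a subsequence along which the maximizing action at each state is constant and all limits
$$\Lambda_i(s,s')=\lim\frac{u(s')-u(s)}{r^{k-i}}\in[-\infty,\infty]\qquad(1\le i\le k)$$
exist.

For $i<k$, let $\varphi_i(s)$ be the number of states $s'$ with $\Lambda_i(s,s')>0$. If $\Lambda_i(s,s')\ge0$, every state counted for $s'$ is counted for $s$, so $\varphi_i(s')\le\varphi_i(s)$. The inequality is strict if $\Lambda_i(s,s')>0$. For $i=k$ and $s\in C$, the condition $\Lambda_k(s,s')\ge0$ says that $s'\in C$, so it too gives $\varphi_k(s')\le\varphi_k(s)$.

Give $s\in C\setminus G$ its maximizing action $a$. Let its level $m$ be the largest $i<k$ with $\Lambda_i(s,s')>0$ for some $s'\in N(s,a)$, or 0 if there is none. Then (a) holds. Moreover,
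$$\big(u(s')-u(s)\big)^+=o(r^{k-m-1})\qquad\text{for all }s'\in N(s,a). \tag{4}$$
For $m<k-1$ this follows from the maximality of $m$. For $m=k-1$ it follows from $u\to\mathbf 1_C$.

Apply (3) to the nominal distribution. Together with (4), this gives $(u(s)-u(s'))^+=o(r^{k-m-1})$ for all $s'\in N(s,a)$. So $\Lambda_i(s,s')\ge0$ for $i\ge m+1$, which proves (b).

For $s'\in E(s,a)$, apply (3) to the distribution $(1-r/2)\bar\delta_{s,a}+(r/2)\mathbf 1_{\{s'\}}$, which lies in the ball. Together with (4), this gives $(u(s)-u(s'))^+=o(r^{k-m-2})$. So $\Lambda_i(s,s')\ge0$ for $i\ge m+2$, which proves (c). ∎

## E Proofs of Lemma 4.2 and Theorem 4.3

**Proof of Lemma 4.2.** All operators in the formula are monotone, so the fixed points exist.

**Claim 1.** *The right-hand side $Y$ is contained in $\mathrm{Win}_j(G)$.*

Put $X_0=\varnothing$, $B_i=G\cup\mathrm{Step}_j(X_i,Y)$ and $X_{i+1}=\mathrm{Win}_{j-2}(B_i)$. Then $Y\subseteq X_n$. The *rank* of $s\in Y$ is the least $i$ with $s\in X_i$.

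From a state of rank $i+1$, the agent plays the following *stage*. She follows a nearly optimal policy for $O_{j-2}(B_i)$ until she reaches $B_i$. If she is then outside $G$, she takes one more step with an action witnessing membership in $\mathrm{Step}_j(X_i,Y)$.

The stage *fails* if $O_{j-2}(B_i)$ is violated or the last step is a fault. Its failure probability can be made to vanish as the starting time grows, uniformly over environment policies. A stage that does not fail either wins $O_j(G)$ outright, or ends in $Y$ after passing only through priorities at most $j$. In the second case, call it *idle* if its last step was taken from a priority below $j$.

By (2), a last step from a priority below $j$ lowers the rank with probability at least $b$. A stage of rank 1 cannot be idle. So $n$ consecutive stages are all idle with probability at most $1-b^n$.

Consequently, for every $\varepsilon>0$ and every sufficiently late start in $Y$, a bounded number of stages achieves the following with probability at least $1-\varepsilon$: the agent wins outright, or she sees priority $j$ and returns to $Y$. Call this an *attempt*.

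Since $Y\subseteq\mathrm{Safe}(G,Y)$, she can also remain in $Y$ until any desired time, or until $G$ is reached, with a risk that vanishes as her starting time grows. She alternates attempts with waiting. Each waiting period is long enough that the $i$-th attempt and the $i$-th waiting period each have risk at most $\varepsilon2^{-i}$. With probability at least $1-2\varepsilon$, she wins outright or sees priority $j$ infinitely often and no higher priority.

**Claim 2.** *The set $Y=\mathrm{Win}_j(G)$ is contained in the right-hand side.*

By the Observation, $Y\subseteq\mathrm{Safe}(G,Y)$. Let $X$ be the inner least fixed point for this $Y$. It suffices to show that $R=Y\setminus X$ is empty. Suppose that it is not.

We have $G\cup\mathrm{Step}_j(X,Y)\subseteq X$. Splicing also gives $\mathrm{Win}_{j-2}(X)=X$. So there is $\theta>0$ such that, from any state of $R$, at any time and against any agent policy, the environment can violate $O_{j-2}(X)$ with probability at least $\theta$.

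It can do so without using faults into $X$. To see this, take any distribution it plays, and move the mass on $X\setminus N(s,a)$ to nominal successors without exceeding their nominal probabilities. Their total deficit is large enough for this. No coordinate moves farther from $\bar\delta_{s,a}$, so the new distribution lies in the ball. No history avoiding $X$ becomes less likely. A violating run either avoids $X$ forever or is already violating after a prefix that avoids $X$. Hence the probability of violation does not decrease.

Call an action $a$ at $s$ *rash* if $N(s,a)\not\subseteq Y$. States of $R$ have priority at most $j$ and lie outside $\mathrm{Step}_j(X,Y)$. So an action at $s\in R$ that is not rash has $N(s,a)\subseteq R$, and exists only if $c(s)<j$. Say that a run *breaks* when the agent plays a rash action or the run leaves $Y$. Without faults into $X$, a run from $R$ that never breaks stays in $R$ and sees only priorities below $j$.

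Fix an agent policy and a start in $R$. Until the run breaks, the environment plays in *epochs*. At the start of each epoch it picks a policy as above. Let $F$ be the event that the continuation violates $O_{j-2}(X)$ under that policy. The epoch ends when one of the following happens:

1. the run breaks;
2. a step is taken from priority $j-1$;
3. the conditional probability of $F$ falls below $\theta/2$.

Since $F$ initially has probability at least $\theta$, the third ending has probability at most $1-\theta/2$. So, almost surely, a run with infinitely many epochs sees priority $j-1$ infinitely often and violates parity. If an epoch never ends, then $F$ holds almost surely by Lévy's law. As that epoch sees only priorities at most $j-2$, parity is again violated.

Thus, almost surely, the run breaks or it avoids $G$ and violates parity. After a rash action, the environment plays the nominal distribution, which leaves $Y$ with probability at least $b$. Outside $Y$, it can violate $O_j(G)$ with probability at least some fixed $\theta'>0$. The value at $R$ is therefore at most $1-b\theta'$ at all times. This contradicts $R\subseteq\mathrm{Win}_j(G)$. ∎

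**Proof of Theorem 4.3.**

**(Correctness)** By Lemma 3.3, the first pass gives the limit-sure set. If $W^*$ is closed and $\mathcal M[W^*]$ has limit value 1 everywhere, every pass preserves $W^*\subseteq W$. The final $W$ itself has these two properties. So it is the almost-sure set.

**(Integrality)** The algorithm uses only $N$, $E$, $c$ and $k$. For $\xi>0$, the schedule $(t+1)^{-1/\xi}$ has index $\min(n,\lfloor \xi\rfloor+1)$. By Theorem 3.4, it is tolerated exactly when $\xi<\kappa$. This condition can depend on the index alone only if $\kappa\in\{0,\dots,n-1,\infty\}$. It also follows that $\kappa$ is the largest winning index, with $n$ read as $\infty$, or 0 if no index is winning.

**(Complexity)** We may assume $d=O(n)$. The standard fixed-point formula for parity games (Emerson & Jutla, 1991), applied to $\Gamma_k$, gives
$$\mathrm{Safe}(G,Y)=\nu Z_{2k}\,\mu Z_{2k-1}\cdots\nu Z_2.\ G\cup(Y\cap\mathrm{Pre}).$$
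Here $Z_1=Z_{2k+2}=S$, and $s\in\mathrm{Pre}$ if some action $a$ and level $m<k$ satisfy
$$N(s,a)\cap Z_{2m+1}\ne\varnothing,\qquad N(s,a)\subseteq Z_{2m+2},\qquad E(s,a)\subseteq Z_{2m+4}.$$

When Lemma 4.2 is unfolded from $\mathrm{Win}_d(\varnothing)$, the argument $G$ at level $j$ is the union of $\mathrm{Step}_i(X_i,Y_i)$ over even $i>j$. We therefore obtain a modal μ-calculus formula of size $O(d(d+k))$ over the graph of states and state-action pairs. Evaluating it reduces to one parity game of polynomial size (Emerson et al., 2001). There are $n$ indices, each needing at most $n+1$ passes.

**(Hardness)** Take a parity game between Even and Odd with vertex priorities $\Omega(v)\in\{0,\dots,2h\}$. Put
$$\alpha(v)=h+1-\lceil\Omega(v)/2\rceil,\qquad\beta(v)=\lfloor\Omega(v)/2\rfloor+1.$$
For each vertex $v$, create states $y^v_1,\dots,y^v_{\alpha(v)}$, a state $\mathit{bad}^v$, and states $x^v_1,\dots,x^v_{\beta(v)}$. All of them have the single nominal successor $x_1^v$. The faults are
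$$y_1^v\to\cdots\to y^v_{\alpha(v)}\to\mathit{bad}^v,\qquad x_1^v\to\cdots\to x^v_{\beta(v)}\to y_1^w\quad\text{for each edge }(v,w).$$
If $v$ belongs to Even, the state $x^v_{\beta(v)}$ has one action for each edge $(v,w)$, permitting only that fault. Every other state has one action, permitting all its faults. The bad states have priority 1 and the rest have priority 0.

Fix the schedule $r_t=(t+1)^{-1/(h+1)}$. By integrality, a state is almost-sure winning under it exactly when its exponent is at least $h+2$. We show that $y_1^v$ is almost-sure winning exactly when Even wins from $v$.

*Suppose that Even wins from $v$.* The agent follows a positional winning strategy. Leaving the $x$-states of a vertex $w$ at time $t$ takes $\beta(w)$ consecutive faults, so it has probability $O(r_t^{\beta(w)})$. Give such a *departure* the weight $r_t^{h+2-\beta(w)}$. The expected total weight is $O(\sum_t r_t^{h+2})$, so the total weight is almost surely finite.

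An arrival at $y_1^w$ at time $t$ leads on to $\mathit{bad}^w$ with conditional probability at most $r_t^{\alpha(w)}$. The vertices visited between two consecutive arrivals at $y_1^w$ form a closed walk consistent with Even's strategy. So a vertex $w'$ of top priority on this walk has even priority, and
$$\alpha(w)\ge\alpha(w')=h+2-\beta(w').$$
The risk at the second arrival is therefore at most the weight of a departure from $w'$ between the two arrivals. For fixed $w$, different arrivals are charged to different departures. Hence the risks almost surely have finite sum. By conditional Borel–Cantelli, bad states are visited finitely often.

*Suppose that $y_1^v$ is almost-sure winning.* Lemmas 3.3 and 3.5 give a memoryless policy $\sigma$ that stays in a closed set containing $y_1^v$ and satisfies (1) there. The order of the schedule satisfies $K>h+1$.

The policy $\sigma$ defines a positional strategy for Even from $v$. If this strategy is not winning, it allows a reachable simple cycle with odd top priority. Fix a small $r$, and give probability $r/2$ to each fault along this cycle, including those leading to its bad states. This defines an irreducible Markov chain.

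One lap of the cycle has expected duration $\Theta(r^{-\max\beta})$ and an expected number $\Theta(r^{\min\alpha})$ of bad visits, where the extrema range over the cycle. Since the top priority is odd, $\min\alpha+\max\beta=h+1$. The bad states thus have stationary probability $\Theta(r^{h+1})$.

Averaging (1) over the stationary distribution bounds the same probability by $Cr^K/\varepsilon$. This is impossible for small $r$, because $K>h+1$. Hence Even wins from $v$. ∎
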